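# The relaxed minimax inequality under quasi-convexity: counterexamples and the order of the best constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a compact convex set, $B$ a convex set, $S\subset A$, and let $f:A\times B\to\mathbb R$ be concave and upper semicontinuous in its first variable. Ghitri and Hantoute proved that $\max_A\inf_B f\ge\inf_B\sup_S f$ when $f(x,\cdot)$ is convex for $x\in S$. We show that this fails for lower semicontinuous quasi-convex $f(x,\cdot)$, even if quasi-convexity is required at all convex combinations of $k$ points of $S$, for any fixed $k$. For non-negative functions of this kind with $\min\{\dim A,\dim B\}<n$, we determine the best constant in the weaker inequality $\max_A\inf_B f\ge c\,\inf_B\sup_S f$ up to an absolute factor. It is of order $\min\{1,2^{k-1}/n\}$, and it is asymptotic to $2^{k-1}/n$ when this ratio tends to zero. Moreover, one can take $c=1$ as soon as $k\ge Cn^{0.58}$, where $C$ is an absolute constant.

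**Key words.** Minimax theorem, quasi-convex function, sparse convex combination, best constant.

## 1 Introduction

Consider non-empty convex subsets $A$ and $B$ of two separated locally convex spaces, with $A$ compact, and a non-empty set $S\subset A$. To a function $f:A\times B\to\mathbb R$ which is upper semicontinuous (usc) in its first variable we attach the values
$$v:=\max_{x\in A}\inf_{y\in B}f(x,y),\qquad v_S:=\inf_{y\in B}\sup_{x\in S}f(x,y).$$
Suppose that the functions $f(\cdot,y)$ are concave. Ghitri and Hantoute [4, Theorem 9] proved the relaxed minimax inequality
$$v\ge v_S,\tag{1}$$
assuming the convexity of $f(x,\cdot)$ only for $x\in S$. Infinite values are allowed if these functions are also proper and lower semicontinuous (lsc) [4, Theorem 7]. Sion's theorem [12] also yields (1). It needs $f(x,\cdot)$ to be merely quasi-convex and lsc, but it needs this on the whole convex hull of $S$.

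A scale of hypotheses lies between these two results. Let $\operatorname{co}_kS$ be the set of convex combinations of at most $k$ points of $S$, and consider the condition
$$f(x,\cdot)\text{ is lsc for }x\in S\text{ and quasi-convex for }x\in\operatorname{co}_kS.\tag{$H_k$}$$
We study two questions.

(1) Is there an order $k$ such that $(H_k)$ can replace convexity in the theorem of Ghitri and Hantoute?

(2) If not, how much of inequality (1) survives under $(H_k)$?

The answers involve the dimension, through the condition
$$\min\{\dim A,\dim B\}\le n-1.\tag{$D_n$}$$
Let $c(n,k)$ be the largest constant such that $v\ge c(n,k)\,v_S$ for all data satisfying $(H_k)$ and $(D_n)$ in which $f$ is non-negative and the functions $f(\cdot,y)$ are concave and usc. We prove the following results.

**Theorem (see Theorem 4 and Corollary 10).** For all $n,k\ge1$, with $\tau:=2^{k-1}/n$,
$$\max\Big\{\tfrac1{600}\min\{1,\tau\},\ \tau\,(1-8\tau^{1/3})\Big\}\le c(n,k)\le\min\{1,\tau\}.$$

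**Theorem (see Theorem 12).** There is an absolute constant $C$ such that (1) holds whenever the functions $f(\cdot,y)$ are quasi-concave and usc, and $(H_k)$ and $(D_n)$ hold with $k\ge Cn^{0.58}$.

The upper bound comes from an explicit example, and it answers the first question in the negative. No fixed $k$ gives (1), even up to a constant factor. The lower bound shows that this example is optimal up to an absolute factor, and asymptotically optimal as $\tau\to0$. In that regime each additional point in the combinations asymptotically doubles the guarantee. A constant independent of the dimension is obtained exactly when $k\ge\log_2n-O(1)$.

Variants of the example show that convexity on $\operatorname{co}_kS$ does not allow one to weaken concavity to quasi-concavity in [4], or to drop properness (Corollary 5). We do not determine the least $k$ for which $c(n,k)=1$; Corollary 13 gives our bounds for it.

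**Example.** The construction is simple for $k=2$. Let $A=B$ be the unit simplex of $\mathbb R^n$, $n\ge3$, let $S$ be its set of vertices, and put
$$f(p,y):=\min\Big\{1,\ 2\sum_{j:\,y_j>0}p_j\Big\}.$$
Then $v_S=1$ and $v=2/n$. If $p$ lies on an edge, one of its coordinates is at least $1/2$, and it follows that $f(p,\cdot)$ is quasi-convex. For $k\ge3$ it is not enough to enlarge the factor $2$, because two small coordinates then add up. Section 3 shows how to prevent this.

The convexity assumptions of minimax theorems have been weakened in many directions. Apart from [4], the closest work that we know is that of László [10], where convexity is imposed on suitable dense subsets. Kindler and Trost [8] replace convexity with connectedness, and Greco and Horvath [5] relate minimax equalities to the reconstruction of polytopes. More recent non-convex results are due to Ricceri [11], Bachir [1], and Thieu and Yen [13]. We know of no earlier study of $(H_k)$ for $1<k<n$.

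Section 2 reduces the problem to a simplex. Section 3 contains the counterexamples. The lower bound for $c(n,k)$ is proved in Section 4, and the exact inequality in Section 5.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and denote by $\Delta_n$ the unit simplex of $\mathbb R^n$, with vertices $e_1,\dots,e_n$. For $p\in\Delta_n$ and $I\subset[n]$, we put $p(I):=\sum_{i\in I}p_i$ and $\operatorname{supp}p:=\{i:p_i>0\}$. The set of points of $\Delta_n$ with at most $k$ non-zero coordinates is denoted by $\Delta_n^k$. Inequalities between vectors are coordinatewise.

A function is quasi-convex if its sublevel sets are convex, and quasi-concave if its superlevel sets are convex. As in [4], an extended real-valued function is convex (lsc) if its epigraph is convex (closed). We use the theorems of Helly, Carathéodory and Brouwer, and von Neumann's minimax theorem for bilinear functions on a product of polytopes.

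**Lemma 1.** Assume $(H_k)$ and $(D_n)$, and let the functions $f(\cdot,y)$ be quasi-concave and usc. Given real numbers $\alpha>v$ and $\beta<v_S$, there are $y_1,\dots,y_m\in B$ and $s_1,\dots,s_n\in S$ such that $B_0:=\operatorname{co}\{y_1,\dots,y_m\}$ has dimension at most $n-1$, and the function $g(p,y):=f(\sum_ip_is_i,y)$ satisfies
$$\min_jg(p,y_j)<\alpha\ \text{ for all }p\in\Delta_n,\qquad\max_ig(e_i,y)>\beta\ \text{ for all }y\in B_0.\tag{2}$$

**Proof.** The compact convex sets $\{x\in A:f(x,y)\ge\alpha\}$, $y\in B$, have empty intersection. So do finitely many of them, say those given by $y_1,\dots,y_m$. If $\dim A\le n-1$, Helly's theorem allows us to take $m\le n$. Thus $\dim B_0\le n-1$ in both cases of $(D_n)$.

The sets $\{y\in B_0:f(s,y)\le\beta\}$, $s\in S$, are also compact and convex with empty intersection. By Helly's theorem, $n$ of them, with repetitions allowed, have empty intersection. ∎

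The functions $g(\cdot,y)$ are quasi-concave and usc, and they are concave if the $f(\cdot,y)$ are. The functions $g(e_i,\cdot)$ are lsc, and $g(p,\cdot)$ is quasi-convex for $p\in\Delta_n^k$.

We also need a standard form of the separation theorem.

**Lemma 2.** Let $D_1,\dots,D_n$ be compact convex subsets of a finite-dimensional space, with empty intersection. Then there are affine functions $h_1,\dots,h_n$ such that $\sum_ih_i=0$ and $h_i<0$ on $D_i$.

**Proof.** If some $D_i$ is empty, take $h_i=n-1$ for this index and $-1$ for the others. Otherwise, strictly separate $D_1\times\dots\times D_n$ from the diagonal subspace. This gives linear functions $u_i$ with $\sum_iu_i=0$ and $\sum_i\max_{D_i}u_i<0$. Choose $\gamma_i>\max_{D_i}u_i$ with $\sum_i\gamma_i=0$, and set $h_i:=u_i-\gamma_i$. ∎

## 3 Counterexamples of every order

The maximum of two concave functions is seldom concave. We construct $n$ concave functions on $\Delta_n$ such that the maximum of any subfamily is concave on every face with at most $k$ vertices.

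Fix $n,k\ge1$. For $I,J\subset[n]$ and $p\in\Delta_n$, define
$$a_I(p):=2^{\min\{|I|,\,k-1\}}\,p([n]\setminus I),\qquad\varphi_J(p):=\min\{a_I(p):I\cap J=\emptyset\}.$$
Each $\varphi_J$ is concave and piecewise affine, with $0\le\varphi_J\le a_\emptyset=1$. Also, $\varphi_J\le\varphi_{J'}$ when $J\subset J'$. Moreover,
$$\varphi_J(e_j)=1\ \text{ for }j\in J,\qquad\varphi_{\{j\}}(p)\le2^{k-1}p_j,\tag{3}$$
where the second relation follows by taking $I=[n]\setminus\{j\}$.

**Lemma 3.** For all $p\in\Delta_n^k$ and $J,J'\subset[n]$,
$$\varphi_{J\cup J'}(p)=\max\{\varphi_J(p),\varphi_{J'}(p)\}.$$

**Proof.** Only the inequality "$\le$" needs a proof. Let $I$ and $I'$ attain the minima defining $\varphi_J(p)$ and $\varphi_{J'}(p)$. Intersecting $I$ with $\operatorname{supp}p$ does not increase $a_I(p)$, so we may assume that $I,I'\subset\operatorname{supp}p$. The set $I\cap I'$ is disjoint from $J\cup J'$. Hence it suffices to show that
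$$a_{I\cap I'}(p)\le\max\{a_I(p),a_{I'}(p)\}.$$
This is clear if one of the two sets contains the other. Otherwise both are proper subsets of $\operatorname{supp}p$, so $|I|,|I'|\le k-1$. In addition, $|I\cap I'|\le\min\{|I|,|I'|\}-1$. Therefore
$$a_{I\cap I'}(p)\le2^{|I\cap I'|}\big(p([n]\setminus I)+p([n]\setminus I')\big)\le\tfrac12\big(a_I(p)+a_{I'}(p)\big).\qquad∎$$

**Theorem 4.** Let $A=B=\Delta_n$ and $S=\{e_1,\dots,e_n\}$. The function $f(p,y):=\varphi_{\operatorname{supp}y}(p)$ takes its values in $[0,1]$ and has the following properties:

(i) $f(\cdot,y)$ is concave and continuous for every $y\in B$.

(ii) $f(p,\cdot)$ is lsc for every $p\in A$, and quasi-convex for every $p\in\operatorname{co}_kS$.

(iii) $v_S=1$ and $v\le\min\{1,2^{k-1}/n\}$.

**Proof.** Property (i) was noted above. Every $y'\in\Delta_n$ close enough to $y$ satisfies $\operatorname{supp}y'\supset\operatorname{supp}y$, which gives lower semicontinuity. If $y\in[y',y'']$, then $\operatorname{supp}y\subset\operatorname{supp}y'\cup\operatorname{supp}y''$, so Lemma 3 gives quasi-convexity for $p\in\Delta_n^k$.

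The first relation in (3) shows that $v_S=1$. Every $p\in\Delta_n$ has a coordinate $p_j\le1/n$, and the second relation in (3) then gives $f(p,e_j)\le2^{k-1}/n$. ∎

The same functions show the limits of two other hypotheses in [4].

**Corollary 5.** Let $n>2^{k-1}$, $A=\Delta_n$ and $S=\{e_1,\dots,e_n\}$.

(a) For $B=\Delta_n$, there is $f_1:A\times B\to[0,1]$ with $v=0<v_S$ such that $f_1(\cdot,y)$ is quasi-concave and usc for all $y$, and $f_1(p,\cdot)$ is convex and continuous for all $p\in\operatorname{co}_kS$.

(b) For $B=\mathbb R^n$, there is $f_2:\mathbb R^n\times\mathbb R^n\to\{-\infty,+\infty\}$ with $v=-\infty$ and $v_S=+\infty$ such that $f_2(\cdot,y)$ is concave and usc for all $y$, and $f_2(p,\cdot)$ is convex and lsc for all $p\in\operatorname{co}_kS$.

**Proof.** The sets $C_J:=\{p\in\Delta_n:\varphi_J(p)\ge1\}$ are closed and convex, and they increase with $J$. We have $C_\emptyset=\emptyset$ and $C_{[n]}=\Delta_n$. By (3), $e_j\in C_{\{j\}}$, and every $p\in\Delta_n$ lies outside some $C_{\{j\}}$. By Lemma 3, a point $p\in\Delta_n^k$ lies in $C_J$ if and only if $J$ meets $J(p):=\{j:p\in C_{\{j\}}\}$.

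(a) Put $f_1(p,y):=\max\{\min_{j\in J}y_j:p\in C_J\}$. Then
$$\{p:f_1(p,y)\ge r\}=C_{\{j:\,y_j\ge r\}}$$
is closed and convex for every $r$. For $p\in\Delta^k_n$ we have $f_1(p,y)=\max_{j\in J(p)}y_j$, which is convex and continuous in $y$. Finally, $f_1(e_j,y)\ge y_j$, so $v_S\ge1/n$, while $f_1(p,e_j)=0$ whenever $p\notin C_{\{j\}}$.

(b) Put $f_2(p,y):=-\infty$ if $y\in\Delta_n$ and $p\notin C_{\operatorname{supp}y}$, and $f_2(p,y):=+\infty$ otherwise. The hypograph of $f_2(\cdot,y)$ is $C_{\operatorname{supp}y}\times\mathbb R$ or the whole space. For $p\in\Delta_n^k$, the epigraph of $f_2(p,\cdot)$ is
$$\{y\in\Delta_n:y_j=0\text{ for all }j\in J(p)\}\times\mathbb R.$$
All these sets are closed and convex. For $y\in\Delta_n$ we have $f_2(e_j,y)=+\infty$ whenever $y_j>0$, while $f_2(p,e_j)=-\infty$ whenever $p\notin C_{\{j\}}$. ∎

## 4 A quantitative minimax theorem

In this section we show that no example is substantially worse than that of Theorem 4. Starting from the vertices, we mix in $k-1$ further vertices, one at a time. They are drawn at random in such a way that each step halves the expected weight of the starting vertex, apart from a small exceptional set of starting vertices.

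In Lemmas 6 and 8, $B_0$ is a polytope and $g:\Delta_n\times B_0\to\mathbb R$ is a function such that $g(\cdot,y)$ is quasi-concave and usc for all $y$, and $g(p,\cdot)$ is quasi-convex for $p\in\Delta^k_n$. We call an affine function $h$ on $B_0$ a *certificate* for $p\in\Delta_n$ if
$$y\in B_0,\ h(y)\ge0\ \Longrightarrow\ g(p,y)\ge1.$$

The first lemma uses the connectedness argument familiar from elementary proofs of Sion's theorem (see [8, 9]).

**Lemma 6.** Let $h$ and $h'$ be certificates for $p$ and $p'$, where $[p,p']\subset\Delta_n^k$. Then $(h+h')/2$ is a certificate for some point of $[p,p']$.

**Proof.** Let $M:=\{y\in B_0:h(y)+h'(y)\ge0\}$, which we may assume non-empty. For $y\in M$, put
$$Z(y):=\{z\in[p,p']:g(z,y)\ge1\}.$$
This is a compact segment. It contains $p$ if $h(y)\ge h'(y)$, and it contains $p'$ if $h'(y)\ge h(y)$. We need a point common to all the $Z(y)$. By Helly's theorem on the line, it suffices to show that any two of them meet.

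Take $y,y'\in M$. The segments $Z(y)$ and $Z(y')$ share $p$ or $p'$, unless $h-h'$ has strictly opposite signs at $y$ and $y'$. In that case $h=h'$ at some $y''\in[y,y']\subset M$, so $Z(y'')=[p,p']$. Quasi-convexity then gives $[p,p']=Z(y)\cup Z(y')$. Two non-empty closed sets that cover a segment must meet. ∎

The next lemma selects the law of the vertex to be mixed in. It combines two known devices: optimal strategies in a game of pairwise comparisons [3], and the minimax theorem over distributions of bounded density, as in Nisan's proof of the hard-core lemma [6].

**Lemma 7.** Let $\pi\in\Delta_n$, $T\subset[n]$ and $0<\delta\le\pi(T)$. Let $\mu:T\times T\to[0,1]$ satisfy $\mu(i,i')+\mu(i',i)=1$. Then there is a probability vector $\sigma$ on $T$, with $\sigma_i\le\pi_i/\delta$ for all $i\in T$, such that the set
$$E:=\Big\{i\in T:\sum_{i'\in T}\mu(i,i')\sigma_{i'}>\tfrac12\Big\}$$
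satisfies $\pi(E)<\delta$.

**Proof.** The probability vectors on $T$ bounded by $\pi/\delta$ form a polytope $\Sigma$. It is non-empty because it contains the normalized restriction of $\pi$ to $T$. The bilinear form $\Phi(\sigma',\sigma):=\sum_{i,i'}\sigma'_i\,\mu(i,i')\,\sigma_{i'}$ satisfies $\Phi(\sigma,\sigma)=1/2$ on $\Sigma$. By von Neumann's theorem, some $\sigma\in\Sigma$ satisfies $\Phi(\sigma',\sigma)\le1/2$ for all $\sigma'\in\Sigma$. If $\pi(E)\ge\delta$, the normalized restriction of $\pi$ to $E$ belongs to $\Sigma$ and violates this inequality. ∎

We now iterate these two lemmas.

**Lemma 8.** Let $t:=k-1$, $\pi\in\Delta_n$ and $T_0:=\operatorname{supp}\pi$. Suppose that $H_i$ is a certificate for $e_i$ for each $i\in T_0$. Let $\delta_1,\dots,\delta_t>0$ have sum at most $1$. Then there exist, on a finite probability space,

- random indices $I_1,\dots,I_t\in T_0$ and random sets $T_0\supset T_1\supset\dots\supset T_t$,
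- random numbers $W_s(i)\ge0$ for $0\le s\le t$ and $i\in T_0$,
- random points $P_s(i)\in\Delta_n$ for $0\le s\le t$ and $i\in T_s$,

with the following properties:

(a) $\pi(T_s)\ge1-\delta_1-\dots-\delta_s$.

(b) For $i\in T_s$, the function $2^{-s}H_i+\sum_{r=1}^s2^{-r}H_{I_r}$ is a certificate for $P_s(i)$, and
$$P_s(i)\le W_s(i)\,e_i+\sum_{r=1}^sW_{r-1}(I_r)\,e_{I_r}.\tag{4}$$

(c) $\mathbb E\,W_s(i)\le2^{-s}$ for every $i\in T_0$.

(d) For $s\ge1$, we have $\mathbb P(I_s=i)\le\pi_i/\delta_s$ for every $i$, and $\mathbb E\,W_{s-1}(I_s)\le2^{1-s}/\delta_s$.

**Proof.** Start with $P_0(i):=e_i$ and $W_0(i):=1$. All objects of stage $s$ will be functions of $I_1,\dots,I_s$. Let $1\le s\le t$, and fix the values of $I_1,\dots,I_{s-1}$.

Take $i,i'\in T_{s-1}$. By (4), all points of the segment $[P_{s-1}(i),P_{s-1}(i')]$ are supported in $\{i,i',I_1,\dots,I_{s-1}\}$. This set has at most $s+1\le k$ elements. Lemma 6 therefore gives $\mu(i,i')\in[0,1]$ such that the point
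$$\mu(i,i')P_{s-1}(i)+(1-\mu(i,i'))P_{s-1}(i')\tag{5}$$
has the certificate
$$2^{-s}H_i+2^{-s}H_{i'}+\sum_{r=1}^{s-1}2^{-r}H_{I_r}.$$
This certificate is symmetric in $i$ and $i'$. We make one choice for each unordered pair and set $\mu(i,i):=1/2$, so that $\mu(i,i')+\mu(i',i)=1$.

By (a), $\pi(T_{s-1})\ge\delta_s$. Let $\sigma$ and $E$ be given by Lemma 7 for $T_{s-1}$ and $\delta_s$. Put $T_s:=T_{s-1}\setminus E$, and draw $I_s$ with conditional law $\sigma$. For $i\in T_s$, let $P_s(i)$ be the point (5) with $i'=I_s$, and put
$$W_s(i):=\mu(i,I_s)\,W_{s-1}(i).$$
For $i\notin T_s$, put $W_s(i):=0$.

Property (a) and the first part of (b) hold by construction. Inequality (4) follows by inserting the two corresponding inequalities of stage $s-1$ into (5). By the definition of $E$, the conditional expectation of $W_s(i)$ is at most $W_{s-1}(i)/2$, which gives (c). Finally, $\sigma\le\pi/\delta_s$ gives the first part of (d), and also
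$$\mathbb E\,W_{s-1}(I_s)\le\sum_{i\in T_0}\frac{\pi_i}{\delta_s}\,\mathbb E\,W_{s-1}(i)\le\frac{2^{1-s}}{\delta_s}.\qquad∎$$

We can now prove the main result of this section.

**Theorem 9.** Let $f:A\times B\to[0,+\infty)$ satisfy the following conditions:

(i) The functions $f(\cdot,y)$, $y\in B$, are concave and usc.

(ii) $(H_k)$ and $(D_n)$ hold.

Then, with $\tau:=2^{k-1}/n$, we have for every $\varepsilon\in(0,1/5]$
$$v\ge\frac{1-5\varepsilon}{\tau^{-1}+3\varepsilon^{-2}}\;v_S.$$

**Proof.** The value $v_S$ is finite, since each $f(\cdot,y)$ is bounded above on $A$, and we may assume that it is positive. Fix $\alpha>v$ and $0<\beta<v_S$, and put $w:=\alpha/\beta$. It suffices to prove that
$$1-5\varepsilon\le w\,(\tau^{-1}+3\varepsilon^{-2}).\tag{6}$$
Apply Lemma 1 and divide the resulting function by $\beta$. We obtain a non-negative function $g$, concave and usc in $p$, which satisfies (2) with $w$ and $1$ in place of $\alpha$ and $\beta$.

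*Step 1: multipliers.* A finite concave usc function on $\Delta_n$ is the infimum of its affine majorants, and these have the form $\langle\ell,\cdot\rangle$ on $\Delta_n$. By (2) and compactness, after repeating and relabelling the points $y_j$, we find $\ell^1,\dots,\ell^m\in\mathbb R^n$ such that
$$g(\cdot,y_j)\le\langle\ell^j,\cdot\rangle\quad\text{and}\quad\min_j\langle\ell^j,\cdot\rangle<w\qquad\text{on }\Delta_n.$$
Since $g\ge0$, we have $\ell^j\ge0$. Von Neumann's theorem gives $\lambda\in\Delta_m$ with
$$\sum_j\lambda_j\ell^j_i\le w\qquad\text{for all }i\in[n].\tag{7}$$

*Step 2: certificates.* Apply Lemma 2 to the sets $D_i:=\{y\in B_0:g(e_i,y)\le1\}$. We obtain certificates $h_i$ for the vertices $e_i$, with $\sum_ih_i=0$. Put
$$M_j:=\sum_ih_i(y_j)^+=\sum_ih_i(y_j)^-,$$
and choose $a^j,b^j\in\Delta_n$ such that
$$h_i(y_j)^+=M_ja^j_i,\qquad h_i(y_j)^-=M_jb^j_i.$$
The choice is arbitrary when $M_j=0$. In all cases,
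$$h_i(y_j)\ge-M_jb^j_i,\qquad\text{and}\qquad h_i(y_j)=M_ja^j_i\ \text{ if }a^j_i>0.\tag{8}$$

Let $\pi:=\sum_j\lambda_ja^j\in\Delta_n$. We apply Lemma 8 with $H_i:=h_i/\pi_i$ for $i\in\operatorname{supp}\pi$, and with $\delta_s:=\varepsilon2^{-s/2}$. Since $\sum_{s\ge1}2^{-s/2}<5/2$, we have
$$\sum_{s=1}^t\delta_s\le\frac{5\varepsilon}2\le1,\qquad\sum_{s=1}^t\frac{2^{-s}}{\delta_s}\le\frac5{2\varepsilon}.\tag{9}$$

*Step 3: a likely event.* Let $(J,I)$ be a random pair, independent of the objects of Lemma 8, with $\mathbb P(J=j,I=i)=\lambda_ja^j_i$. Thus $J$ has law $\lambda$ and $I$ has law $\pi$. Put $L:=\varepsilon^{-2}$ and
$$R:=\sum_{r=1}^t2^{-r}\,\frac{b^J_{I_r}}{\pi_{I_r}},\qquad G:=\{I\in T_t\text{ and }R\le L\}.$$
By (a) and (9), $\mathbb P(I\notin T_t)\le5\varepsilon/2$. By (d), (9) and $\sum_ib^j_i=1$, we have $\mathbb E\,R\le5/(2\varepsilon)$. Markov's inequality then gives $\mathbb P(R>L)\le5\varepsilon/2$. Hence
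$$\mathbb P(G)\ge1-5\varepsilon.\tag{10}$$

*Step 4: the number of mixing steps.* For each pair $(j,i)$ of positive probability, let $s(j,i)$ be the largest $s\in\{0,\dots,t\}$ such that $2^{-s}a^j_i\ge L\pi_i$. Put $s(j,i):=0$ if there is no such $s$. Either $s(j,i)=t$, or this inequality fails at $s(j,i)+1$. Consequently,
$$2^{-s(j,i)}a^j_i\le2^{-t}+2L\pi_i.\tag{11}$$

Suppose that $G$ occurs, and write $s:=s(J,I)$. Then $I\in T_s$, and we claim that the certificate of $P_s(I)$ is non-negative at $y_J$. If $s=0$, this follows from the second part of (8). If $s\ge1$, then (8) gives
$$2^{-s}H_I(y_J)+\sum_{r=1}^s2^{-r}H_{I_r}(y_J)\ge M_J\Big(\frac{2^{-s}a^J_I}{\pi_I}-R\Big)\ge M_J(L-R)\ge0.$$
Thus $1\le g(P_s(I),y_J)\le\langle\ell^J,P_s(I)\rangle$ on $G$. Using (4) and $\ell^J\ge0$, we get
$$\mathbf 1_G\le W_{s(J,I)}(I)\,\ell^J_I+\sum_{r=1}^tW_{r-1}(I_r)\,\ell^J_{I_r}.\tag{12}$$

*Step 5: expectations.* By independence, (c), (11) and (7), the first term on the right of (12) has expectation at most
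$$\sum_{i,j}\lambda_ja^j_i\,2^{-s(j,i)}\ell^j_i\le\sum_i(2^{-t}+2L\pi_i)\sum_j\lambda_j\ell^j_i\le w\,(\tau^{-1}+2\varepsilon^{-2}).$$
By independence, (7), (d) and (9), the sum in (12) has expectation at most
$$w\sum_{r=1}^t\mathbb E\,W_{r-1}(I_r)\le\frac{5w}{\varepsilon}\le w\,\varepsilon^{-2}.$$
Together with (10), these two estimates prove (6). ∎

**Corollary 10.** For all $n,k\ge1$, with $\tau:=2^{k-1}/n$,
$$\max\Big\{\tfrac1{600}\min\{1,\tau\},\ \tau\,(1-8\tau^{1/3})\Big\}\le c(n,k)\le\min\{1,\tau\}.$$
In particular, a sequence $(k_n)$ satisfies $\inf_nc(n,k_n)>0$ if and only if $k_n-\log_2n$ is bounded below.

**Proof.** The upper bound is Theorem 4. Theorem 9 with $\varepsilon=1/8$ gives
$$c(n,k)\ge\frac{3/8}{\tau^{-1}+192}\ge\frac{\min\{1,\tau\}}{600}.$$
The other lower bound is trivial if $\tau^{1/3}>1/5$. Otherwise, take $\varepsilon=\tau^{1/3}$ to obtain
$$c(n,k)\ge\tau\,\frac{1-5\varepsilon}{1+3\varepsilon}\ge\tau\,(1-8\varepsilon).\qquad∎$$

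Concavity is essential in Theorem 9. By Corollary 5(a), no positive constant works for quasi-concave functions when $\tau<1$.

## 5 Exact minimax theorem

We now show that (1) itself holds for an order $k$ much smaller than the dimension. Here neither concavity nor a sign condition is needed. Define
$$K(1):=1,\qquad K(k):=1+\sum_{r=2}^kK(\lfloor k/r\rfloor).$$
The first values are $1,2,3,5,6,9,10,14$. The number $K(k)$ counts the finite sequences of integers $\ge2$ whose product is at most $k$, the empty sequence included. A theorem of Kalmár [7] states that
$$K(k)\sim\gamma\,k^\rho\qquad(k\to\infty),\tag{13}$$
where $\gamma>0$, and $\rho=1.7286\ldots$ is the root in $(1,\infty)$ of the equation $\zeta(\rho)=2$ for Riemann's zeta function. Note that $1/\rho<0.58$.

**Lemma 11.** Let the functions $f(\cdot,y)$ be quasi-concave and usc. Fix $\alpha\in\mathbb R$ and put $C(y):=\{x\in A:f(x,y)\ge\alpha\}$. Suppose that $y\in\operatorname{co}\{y_1,\dots,y_N\}\subset B$ with $N\le K(k)$, that $E\subset C(y)$, and that $f(x,\cdot)$ is quasi-convex for all $x\in\operatorname{co}_kE$. Then
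$$\operatorname{co}E\subset C(y_1)\cup\dots\cup C(y_N).$$

**Proof.** We argue by induction on $k$. For $k=1$ we have $y=y_1$, and $C(y)$ is convex.

Let $k\ge2$, and suppose that some $x\in\operatorname{co}E$ lies in none of the sets $C(y_j)$. Write $x$ as a convex combination of points $s_1,\dots,s_d\in E$. Composing $f$ with $p\mapsto\sum_ip_is_i$, we may assume that $A=\Delta_d$ and that $E$ is its set of vertices. Repeating points, we may also assume that $N=K(k)$.

Split the list $y_1,\dots,y_N$ into groups $G_2,\dots,G_{k+1}$, where $|G_r|=K(\lfloor k/r\rfloor)$ for $r\le k$ and $|G_{k+1}|=1$. There are points $z_r\in\operatorname{co}G_r$ with $y\in\operatorname{co}\{z_2,\dots,z_{k+1}\}$. Hence there are $u_1,\dots,u_k\in B$ such that
$$u_1=y,\qquad u_k=z_{k+1},\qquad u_{r-1}\in[z_r,u_r]\quad(2\le r\le k).$$

For $2\le r\le k$, consider the compact set $E_r:=C(z_r)\cap\Delta^r_d$. Since $\operatorname{co}_{\lfloor k/r\rfloor}E_r\subset\Delta_d^k$, the induction hypothesis applies to $E_r$, $z_r$ and $G_r$. It shows that $x\notin\operatorname{co}E_r$. So there is an affine function $\psi_r$ with $\psi_r(x)\le0$ and $\psi_r>0$ on $E_r$. Put
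$$Q_1:=\Delta_d,\qquad Q_r:=\{p\in\Delta_d:\psi_2(p)\le0,\dots,\psi_r(p)\le0\}.$$

Every vertex $p$ of the polytope $Q_r$ lies in $\Delta^r_d$. Indeed, if $|\operatorname{supp}p|>r$, there is a non-zero vector $\xi$ supported in $\operatorname{supp}p$ that is annihilated by the sum of the coordinates and by the linear parts of $\psi_2,\dots,\psi_r$. Then $p\pm\eta\xi\in Q_r$ for small $\eta>0$, so $p$ is not a vertex.

We claim that $Q_r\subset C(u_r)$ for $1\le r\le k$. This holds for $r=1$ because $E\subset C(y)$. Assume it for $r-1$, and let $p$ be a vertex of $Q_r$. Then $p\in C(u_{r-1})$. Since $p\in\Delta_d^r$ and $\psi_r(p)\le0$, we have $p\notin C(z_r)$. The quasi-convexity of $f(p,\cdot)$ forces $p\in C(u_r)$. As $C(u_r)$ is convex, the claim follows.

In particular, $x\in Q_k\subset C(z_{k+1})$. But $z_{k+1}$ is one of the points $y_j$, a contradiction. ∎

The passage to a minimax inequality uses the classical coincidence argument of Fan and Browder (see [2]).

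**Theorem 12.** Let $f:A\times B\to\mathbb R$ satisfy the following conditions:

(i) The functions $f(\cdot,y)$, $y\in B$, are quasi-concave and usc.

(ii) $(H_k)$ and $(D_n)$ hold with $n\le K(k)$.

Then $v\ge v_S$. By (13), the condition $n\le K(k)$ holds whenever $k\ge Cn^{1/\rho}$, for a suitable absolute constant $C$.

**Proof.** Suppose that $v<\alpha<v_S$, and apply Lemma 1 with $\beta=\alpha$. By (2), the relatively open sets $\{g(\cdot,y_j)<\alpha\}$ cover $\Delta_n$, and the relatively open sets $\{g(e_i,\cdot)>\alpha\}$ cover $B_0$. Let $(\chi_j)$ and $(\omega_i)$ be continuous partitions of unity subordinate to these covers. Brouwer's theorem gives $\bar p\in\Delta_n$ and $\bar y\in B_0$ with
$$\bar y=\sum_j\chi_j(\bar p)\,y_j,\qquad\bar p=\sum_i\omega_i(\bar y)\,e_i.$$
Thus $\bar p\in\operatorname{co}E$, where $E:=\{e_i:g(e_i,\bar y)\ge\alpha\}$. Also, $\bar y$ is a convex combination of points $y_j$ with $g(\bar p,y_j)<\alpha$. By Carathéodory's theorem, at most $n\le K(k)$ of these points are needed. This contradicts Lemma 11 applied to $g$. ∎

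Combining Theorems 4 and 12 gives our last result.

**Corollary 13.** Let $k(n)$ be the least $k$ such that $c(n,k)=1$. Then
$$1+\log_2n\le k(n)\le\min\{k:K(k)\ge n\}=O(n^{0.58}).$$
In particular, $k(2)=2$, $k(3)=3$ and $k(5)=4$.

**Proof.** Theorem 4 gives $c(n,k)<1$ for $n>2^{k-1}$, and Theorems 4 and 12 give $c(n,k)=1$ for $n\le K(k)$. ∎

We do not know whether $c(n,k)=\min\{1,2^{k-1}/n\}$ for all $n$ and $k$. This would give $k(n)=1+\lceil\log_2n\rceil$. The first value of $k(n)$ that our results leave undecided is $k(4)\in\{3,4\}$.

## References

[1] M. Bachir, Some new minimax theorems for generalized convexity, arXiv:2406.16290 (2024).

[2] F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177 (1968), 283–301.

[3] P. C. Fishburn, Probabilistic social choice based on simple voting comparisons, *Rev. Econom. Stud.* 51 (1984), 683–692.

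[4] M. I. A. Ghitri and A. Hantoute, A non-convex relaxed version of minimax theorems, arXiv:2308.09111 (2023).

[5] G. H. Greco and C. D. Horvath, Minimax equalities by reconstruction of polytopes, *J. Convex Anal.* 7 (2000), 335–351.

[6] R. Impagliazzo, Hard-core distributions for somewhat hard problems, *Proc. 36th IEEE Symposium on Foundations of Computer Science* (1995), 538–545.

[7] L. Kalmár, Über die mittlere Anzahl der Produktdarstellungen der Zahlen, *Acta Litt. Sci. Szeged* 5 (1931), 95–107.

[8] J. Kindler and R. Trost, Minimax theorems for interval spaces, *Acta Math. Hungar.* 54 (1989), 39–49.

[9] H. Komiya, Elementary proof for Sion's minimax theorem, *Kodai Math. J.* 11 (1988), 5–7.

[10] S. László, Some minimax results on dense sets and dense families of functionals in $C(K)$ and $B(K)$, arXiv:1602.02486 (2016).

[11] B. Ricceri, Minimax theorems in a fully non-convex setting, arXiv:1812.06826 (2018).

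[12] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958), 171–176.

[13] N. N. Thieu and N. D. Yen, Minimax theorems for possibly nonconvex functions, arXiv:2510.26710 (2025).
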